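# Squaring the effective sample size in fully non-regular M-estimation problems with convex Lipschitz loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a convex criterion $Q(\theta)=Ef(\theta,X)$, magnified at its minimiser, converges to a superlinear limit $\Psi$, so that the M estimate has some rate $a_n$. We call the problem fully non-regular if no proper translate of $\Psi$ differs from $\Psi$ by an affine function. In every such problem with Lipschitz $f$, a single estimate, which uses neither $a_n$ nor $\Psi$, converges at the rate $a_{n^2}$. If the Lipschitz constant has only $p\geqslant 2$ moments, the rate is $a_{n^{2-2/p}}$. For power rates this is minimax over the problems of a given approximate shape. For the median at a jump of the density, with known one-sided Hölder exponent $\rho\in(0,1]$, we show that the best accuracy attainable with exchangeable bootstrap weights is $n^{-\rho/(2+2\rho)}$. A bootstrap recentred at the new estimate attains the minimax accuracy $n^{-\max\{1/4,\,\rho/(1+2\rho)\}}$.

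*MSC:* primary 62G20; secondary 62G09; 62G05; 62C20

*Keywords:* Non-regular M estimates; Convex function; Self-similarity; Minimax rate; Generalised bootstrap

## 1. Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $F$, and write $\mathbf X=(X_1,\ldots,X_m)$. Consider a measurable loss $f(\theta,\mathbf X)$, symmetric in the observations and convex in $\theta\in\mathbb R^d$, whose expectation $Q(\theta)$ is finite and has a unique minimiser $\theta_0$. The $M_m$ estimate $\theta_n$ is a measurable minimiser of

$$Q_n(\theta)=\binom nm^{-1}\sum_{i_1<\cdots<i_m}f(\theta,X_{i_1},\ldots,X_{i_m}).\tag{1.1}$$

The classical theory of $\theta_n$ (Haberman, 1989; Niemiro, 1992) needs a positive definite Hessian of $Q$ at $\theta_0$. Building on Huang et al. (1996) and Knight (1998a, b), Bose and Chatterjee (2001) replaced the Hessian by a limit

$$\Psi(u)=\lim_{n\to\infty}n^{1/2}a_n[Q(\theta_0+u/a_n)-Q(\theta_0)].\tag{1.2}$$

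For $m=1$ they obtained the limit law of $a_n(\theta_n-\theta_0)$. They also studied the generalised bootstrap, in which the terms of (1.1) receive exchangeable random weights with variance $\sigma_n^2$ bounded away from zero. When $\Psi$ is not quadratic, they found that consistency requires $\sigma_n^2\to\infty$, which excludes Efron's bootstrap. They left open how accurate the consistent schemes are, and which of them should be used.

Later work has extended the limit theory (El Bantli, 2004; Ferger, 2025) and has produced confidence sets which do not need the rate (Kuchibhotla et al., 2024). In this work the precision of inference is that of $\theta_n$. We ask a prior question: if (1.2) holds with a non-quadratic limit, how well can $\theta_0$ be estimated?

Call the problem *fully non-regular* if there is no $h\neq0$ for which $\Psi(\cdot+h)-\Psi$ is affine. This covers every non-quadratic $\Psi$ when $d=1$ and, in any dimension, every rate $a_n$ whose exponent differs from $1/2$. Our main result is that in a fully non-regular problem with a Lipschitz loss, *$n$ observations give the rate for which the M estimate needs $n^2$.* One construction achieves this for all such losses, shapes and rates, with no logarithmic loss. If $\Psi$ is not quadratic but the problem is not fully non-regular, a version which uses $a_n$ still improves on $\theta_n$ by an unbounded factor for some linear combinations, with probability as close to one as desired.

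The proof rests on two facts. First, the sampling error which limits $\theta_n$ is a random *linear* function of $\theta$. What is left of the loss after removing its tangent plane at $\theta_0$ is nonnegative by convexity, so its variance is controlled by its very small mean. Hence $Q$ can be seen, up to an affine function, at scales far below $1/a_n$. Second, this information determines $\theta_0$: it is the only nearby point about which $Q$ looks the same at two different magnifications.

That singularities can permit fast estimation is classical in parametric models; see Ibragimov and Has'minskii (1981, Chapters V and VI) and Chernozhukov and Hong (2004). The closest earlier work is Lai and Lee (2008). For linear regression with a non-regular error density, they found the optimal rates of equivariant estimates, and attained them approximately by choosing an $L_p$ loss adaptively. Recent adaptive results for symmetric location and for linear regression are due to Wang and Gao (2026) and Compton and Schramm (2026). These methods work with a likelihood or with additive errors. Ours needs only the convex function $Q_n$.

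We then return to the accuracy of the bootstrap. In one-dimensional non-regular $M_1$ problems with a Lipschitz loss and a nondegenerate score, Efron's bootstrap recentred at the new estimate reproduces the law of $\theta_n$ to within $O_P(n^{-1/4})$. For the median at a jump of the density, we find the best order of accuracy over *all* exchangeable weights, and show that the recentred bootstrap is strictly better and is minimax.

Section 2 contains the estimate, its rate and the lower bound. Section 3 treats the bootstrap. Section 4 gives examples.

## 2. Rates of convergence in non-regular $M_m$ problems

Write $q(v)=Q(\theta_0+v)-Q(\theta_0)$, and $a_x=a_{\lceil x\rceil}$ for real $x>0$. The letters $c$ and $C$ denote generic positive constants. The first assumption is that of Bose and Chatterjee (2001).

**Assumption A.** (i) For a nondecreasing positive sequence $\{a_n\}$, the limit (1.2) exists and is finite for every $u$.

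(ii) For Lebesgue almost every $x$, the function $u^{\mathrm T}x+\Psi(u)$ has a unique minimiser.

**Assumption L.** For some $\delta>0$ and $p\in[2,\infty]$, the function $f(\cdot,\mathbf X)$ is Lipschitz on $\{|\theta-\theta_0|\leqslant\delta\}$ with a constant $L=L(\mathbf X)$ such that $\|L\|_p<\infty$.

The case $p=2$ is the usual square integrability of subgradients near $\theta_0$. A Lipschitz loss has $p=\infty$. Put $p'=p/(p-1)$, with $p'=1$ if $p=\infty$.

A *shape of order* $\alpha>0$ is a convex function $\Psi$ which is positive away from the origin and satisfies $\Psi(tu)=t^{1+\alpha}\Psi(u)$ for $t>0$. By Lemma 2.1 below, the limit in Assumption A is always a shape. Conversely, every shape satisfies A(ii), since its convex conjugate $\Psi^*$ is finite and hence differentiable almost everywhere. Define

$$V=\{h:\ \Psi(\cdot+h)-\Psi\ \text{is affine}\}.$$

By Lemma 2.2, this is a linear subspace, and it is all of $\mathbb R^d$ only for quadratic $\Psi$. The problem is fully non-regular when $V=\{0\}$.

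We now define the estimate. Let $\|\cdot\|$ be the Lebesgue $L^2$ norm on the unit ball. For a continuous function $\phi$, let $\phi[\theta,r]$ be the residual from the least squares regression of $u\mapsto\phi(\theta+ru)$ on $1,u_1,\ldots,u_d$ over the unit ball. Put

$$D(\phi;\theta,r)=\left\|\frac{\phi[\theta,6r]}{\|\phi[\theta,6r]\|}-\frac{\phi[\theta,3r]}{\|\phi[\theta,3r]\|}\right\|,\tag{2.1}$$

with $D=2$ if a denominator vanishes. Thus $D$ measures the lack of self-similarity of $\phi$ about $\theta$. It is unchanged if $\phi$ is multiplied by a positive constant or an affine function is added to it.

Let $r_0=1/\log n$ and $r_k=2^{-k}r_0$. Start from $t_0=\theta_n$, or from $0$ if $\theta_n$ does not exist. Given $t_k$, let

$$t_{k+1}\ \text{minimise}\ D(Q_n;\theta,r_k)\ \text{over}\ |\theta-t_k|\leqslant r_k,\ \text{to within}\ 1/n.\tag{2.2}$$

For a measurable choice, take $t_{k+1}=t_k+r_ku$, where $u$ is the first suitable point in an enumeration of the rational points of the unit ball. Such a point exists because $D$ is upper semicontinuous in $\theta$. Our estimate is

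$$\tilde\theta_n=\lim_{k\to\infty}t_k.$$

The late steps are driven by noise, but they are too short to do harm, so no stopping rule is needed. Stopping after $(\log n)^2$ steps changes the result by less than any power of $1/n$.

**Theorem 2.1.** *Suppose that Assumptions A and L hold and that $V=\{0\}$.*

(a) *With $N=n^{2-2/p}$,*

$$a_N(\tilde\theta_n-\theta_0)=O_P(1).$$

*In particular, $\tilde\theta_n-\theta_0=O_P(1/a_{n^2})$ for a Lipschitz loss. Even for $p=2$, we have $a_n(\tilde\theta_n-\theta_0)\to0$ in probability.*

(b) *Let $0<\tau_n\leqslant n^{-1/3}$ and $n\tau_n^{p'}\to\infty$. Let $\hat k$ be the first $k$ with $\|Q_n[t_k,3r_k]\|\leqslant r_k\tau_n$. The ball with centre $t_{\hat k}$ and radius $r_{\hat k}$ contains $\theta_0$ with probability tending to one, and $r_{\hat k}=O_P(1/a_{\tau_n^{-2}})$.*

For a Lipschitz loss we may take $\tau_n=(\log n)/n$. The confidence ball then has radius $O_P(1/a_{(n/\log n)^2})$. A consistent bootstrap of $\theta_n$ gives a radius of order $1/a_n$.

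Theorem 2.1 follows from a finite sample inequality, in which $Q$ need only stay near a shape.

**Theorem 2.2.** *Let $\Psi$ be a shape with $V=\{0\}$. There are positive constants $\varepsilon_\Psi$ and $C$, depending only on $\Psi$, with the following property. Suppose that Assumption L holds with $\delta\geqslant8r_0$, and that for some positive numbers $\psi_k$,*

$$\sup_{|u|\leqslant8}\left|\frac{q(r_ku)}{r_k\psi_k}-\Psi(u)\right|\leqslant\varepsilon_\Psi,\qquad k=0,1,\ldots.\tag{2.3}$$

*Then, for $n\geqslant\max(C,m)$ and every $K\geqslant0$,*

$$P(|\tilde\theta_n-\theta_0|>3r_K)\leqslant\frac{Cm}{n}\left[\left(\frac{\|L\|_2}{\psi_0}\right)^2+\left(\frac{\|L\|_p}{\psi_K}\right)^{p'}\right].\tag{2.4}$$

The next result shows that the exponent $2-2/p$ cannot be improved in general. Given a shape $\Psi$ of order $\alpha$, let $\mathcal P$ be the class of $M_1$ problems $(f,F)$ which satisfy Assumption L with a given $\delta$ and with $\|L\|_p\leqslant\Lambda$, and for which

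$$|q(v)-\Psi(v)|\leqslant\varepsilon|v|^{1+\alpha}\quad\text{when }|v|\leqslant\delta.$$

**Theorem 2.3.** *Let $V=\{0\}$, let $\varepsilon$ and $\delta$ be small enough, and let $\Lambda$ be large enough. Then $\tilde\theta_n-\theta_0=O_P(n^{-(1-1/p)/\alpha})$ uniformly over $\mathcal P$.*

*Conversely, there are a loss $f$ and a constant $c>0$ with the following property. For all large $n$ and every estimate $T_n$, some $(f,F)\in\mathcal P$ satisfying Assumption A has*

$$P\big(|T_n-\theta_0|\geqslant cn^{-(1-1/p)/\alpha}\big)\geqslant1/4.$$

Finally, for general $V$, the search removes the part of the error which is orthogonal to $V$.

**Theorem 2.4.** *Suppose that Assumptions A and L hold. Then $a_n(\theta_n-\theta_0)=O_P(1)$. If $\tilde\theta_n^M$ is obtained from (2.2) with $r_0=M/a_n$, then for every $M>0$ and $\epsilon>0$,*

$$P\big(a_n\operatorname{dist}(\tilde\theta_n^M-\theta_0,V)>\epsilon\big)\leqslant P(a_n|\theta_n-\theta_0|>M)+o(1).$$

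**Remark 1.** Let $g(\theta,\mathbf X)$ be a measurable subgradient of $f$, symmetric in the observations. For $m=1$, Theorem 2.1 of Bose and Chatterjee (2001) gives $a_n(\theta_n-\theta_0)\Rightarrow\nabla\Psi^*(-W)$, where $W\sim\mathrm N(0,\Sigma)$ and $\Sigma=Eg(\theta_0,X)g(\theta_0,X)^{\mathrm T}$. Suppose that $\Sigma$ is nonsingular. Since $\Psi^*$ is coercive, no nontrivial linear combination of this limit vanishes almost surely. So Theorem 2.4 is a true improvement whenever $\Psi$ is not quadratic.

**Remark 2.** The estimate is equivariant under translations of the parameter whenever $t_0$ is, and (2.4) is uniform, so no parameter value is favoured. The gain does rely on the singular point of $Q$ being its minimiser, which is part of what (1.2) asserts. If $F$ is perturbed so that the two separate slightly, $\tilde\theta_n$ follows the singular point.

We need three lemmas. The first is a convergence of types argument of the kind used by Smirnov (1952) for quantiles.

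**Lemma 2.1.** *Under Assumption A, $\Psi$ is a shape of some order $\alpha>0$, and $a_n$ is regularly varying with index $1/(2\alpha)$. Put $n(r)=\min\{n:a_n\geqslant1/r\}$ and $\psi(r)=n(r)^{-1/2}$. Then $q(ru)/(r\psi(r))\to\Psi(u)$ uniformly on compact sets as $r\downarrow0$.*

**Proof.** The convex functions $\Psi_n(u)=n^{1/2}a_nq(u/a_n)$ vanish at $0$ and converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). Since $q>0$ away from the origin, $a_n\to\infty$. By A(ii), $u^{\mathrm T}x+\Psi(u)$ is bounded below for a dense set of $x$. Hence

$$\Psi(u)/|u|\to\infty\quad\text{as }|u|\to\infty.\tag{2.5}$$

Fix $t\geqslant1$, and put $n'=\lfloor tn\rfloor$ and $c_n=a_{n'}/a_n\geqslant1$. Then

$$\Psi_{n'}(c_nu)=(n'/n)^{1/2}c_n\Psi_n(u).$$

If $c_n$ were unbounded, convexity would give $\Psi(Mu)/M\leqslant t^{1/2}\Psi(u)$ for all $M$, contrary to (2.5). Every limit point $c$ of $c_n$ therefore satisfies $\Psi(cu)=t^{1/2}c\Psi(u)$ for all $u$. Two distinct solutions would give $\Psi(\kappa u)=\kappa\Psi(u)$ for some $\kappa>1$, again contrary to (2.5).

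So $c_n$ has a limit $c(t)$. It is nondecreasing in $t$, it is multiplicative by uniqueness, and it exceeds $1$ for $t>1$. Thus $c(t)=t^{1/(2\alpha)}$ for some $\alpha>0$. This proves regular variation and homogeneity, and positivity follows from (2.5).

Finally, $a_{n+1}/a_n\to1$, so $ra_{n(r)}\to1$. The last assertion follows from $q(ru)/(r\psi(r))=\Psi_{n(r)}(ra_{n(r)}u)/(ra_{n(r)})$. □

The next lemma identifies the points about which a shape is self-similar.

**Lemma 2.2.** *Let $\Psi$ be a shape of order $\alpha$.*

(a) *$V$ is a linear subspace. It is $\{0\}$ if $\alpha\neq1$, and it is $\mathbb R^d$ if and only if $\Psi$ is a quadratic form.*

(b) *On $\{|h|\leqslant2\}$, the denominators in $D(\Psi;h,1)$ are positive and continuous, and $D(\Psi;h,1)=0$ if and only if $h\in V$.*

**Proof.** (a) $V$ is an additive group, and by homogeneity it is closed under positive multiples. If $0\neq h\in V$, then $(t+1)^{1+\alpha}-t^{1+\alpha}$ is affine in $t>0$, so $\alpha=1$. If $V=\mathbb R^d$, then $\Psi(u+h)-\Psi(u)-\Psi(h)$ is bilinear, and its value at $h=u$ is $2\Psi(u)$. The converse is clear.

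(b) The balls of radii 3 and 6 about $h$ contain the strict minimum of $\Psi$ in their interiors. So $\Psi$ is not affine on them, and the denominators are positive. Their continuity is clear.

Write $\equiv$ for equality up to an affine function. If $h\in V$, then

$$\Psi(h+6u)\equiv\Psi(6u)=2^{1+\alpha}\Psi(3u)\equiv2^{1+\alpha}\Psi(h+3u),$$

so $D(\Psi;h,1)=0$.

Conversely, suppose that $\Psi(h+6u)\equiv\lambda\Psi(h+3u)$ on $|u|\leqslant1$, with $\lambda>0$. Put $y=2h+6u$ and $c=2^{-1-\alpha}\lambda$. Then $\Psi(y-h)\equiv c\Psi(y)$ on $|y-2h|\leqslant6$, and in particular on $|y|\leqslant2$. By homogeneity, for every $t>0$ and with the same $c$,

$$\Psi(y-th)\equiv c\Psi(y)\quad\text{on }|y|\leqslant2t.$$

Fix any ball and take $t$ large. Apply this relation with $t$ at the point $y-h$, and with $t+1$ at the point $y$. On the ball we obtain

$$c\Psi(y-h)\equiv\Psi(y-(t+1)h)\equiv c\Psi(y).$$

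The ball was arbitrary, so $h\in V$. □

Let $|\cdot|_8$ denote the Lebesgue $L^2$ norm on the ball of radius 8 about the origin.

**Lemma 2.3.** *Let $\Psi$ be a shape with $V=\{0\}$. There is an $\eta>0$ such that every convex $\phi$ with $|\phi-\Psi|_8\leqslant\eta$ satisfies*

(a) *$D(\phi;h,1)>D(\phi;0,1)+\eta$ for $1/2\leqslant|h|\leqslant2$;*

(b) *$\eta\leqslant\|\phi[h,3]\|\leqslant1/\eta$ for $|h|\leqslant2$;*

(c) *$\phi(u)\geqslant\eta$ for $|u|=1$.*

**Proof.** For $|h|\leqslant2$ and $r\in\{3,6\}$ we have $\|\phi[h,r]-\Psi[h,r]\|\leqslant|\phi-\Psi|_8$. By Lemma 2.2(b), the norms $\|\Psi[h,r]\|$ are bounded away from zero and infinity. This gives (b).

It also shows that $D(\phi;h,1)\to D(\Psi;h,1)$ uniformly in $|h|\leqslant2$ as $|\phi-\Psi|_8\to0$. The limit is continuous and vanishes only at $h=0$, which gives (a).

Convex functions converging in $|\cdot|_8$ have a subsequence converging almost everywhere, and hence uniformly on the unit ball (Rockafellar, 1970, Theorem 10.8). This gives (c). □

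**Proof of Theorem 2.2.** Choose $\varepsilon_\Psi$ so small that a function bounded by $\varepsilon_\Psi$ has $|\cdot|_8$ norm at most $\eta/2$. Fix a unit vector $u$, and compare (2.3) for $k$ at $u$ with (2.3) for $k+1$ at $2u$. For $\varepsilon_\Psi$ small enough this gives

$$2^{-2\alpha}\leqslant\psi_{k+1}/\psi_k\leqslant2^{-\alpha/2}.\tag{2.6}$$

(i) *Removing the linear part.* Define

$$R(v)=f(\theta_0+v,\mathbf X)-f(\theta_0,\mathbf X)-v^{\mathrm T}g(\theta_0,\mathbf X).$$

Then $0\leqslant R(v)\leqslant2L|v|$ for $|v|\leqslant\delta$. For unit vectors $u$, it follows that $u^{\mathrm T}Eg(\theta_0,\mathbf X)\leqslant q(r_ku)/r_k\leqslant C\psi_k\to0$. So $Eg(\theta_0,\mathbf X)=0$ and $ER(v)=q(v)$.

Let $R_n(v)$ and $g_n$ be the U-statistics with kernels $R(v)$ and $g(\theta_0,\mathbf X)$, and put $\phi_k(u)=R_n(r_ku)/(r_k\psi_k)$. The function $\phi_k$ is convex, and

$$Q_n(\theta_0+r_ku)=Q_n(\theta_0)+r_ku^{\mathrm T}g_n+r_k\psi_k\phi_k(u).\tag{2.7}$$

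(ii) *The variance bound.* Since $R(v)\geqslant0$, Hölder's inequality gives

$$ER(v)^2\leqslant(ER(v))^{2-p'}\|R(v)\|_p^{p'}\leqslant q(v)^{2-p'}(2|v|\,\|L\|_p)^{p'}.\tag{2.8}$$

The variance of a U-statistic is at most $m/n$ times that of its kernel (Hoeffding, 1948). For $|u|\leqslant8$ we have $q(r_ku)\leqslant Cr_k\psi_k$, and therefore

$$\operatorname{Var}\phi_k(u)\leqslant\frac{Cm}{n}\left(\frac{\|L\|_p}{\psi_k}\right)^{p'}.$$

Also $|E\phi_k-\Psi|_8\leqslant\eta/2$ by (2.3). Integrating over $u$ and using Markov's inequality, we get a bound of the same form for $P(|\phi_k-\Psi|_8>\eta)$.

Let $\mathcal E_K$ be the event that $|g_n|<\eta\psi_0$ and that $|\phi_k-\Psi|_8\leqslant\eta$ for all $k\leqslant K$. By (2.6), the sum of the preceding bounds over $k\leqslant K$ is at most a constant times its last term. Moreover, $E|g_n|^2\leqslant m\|L\|_2^2/n$. Hence $P(\mathcal E_K^c)$ is at most the right side of (2.4).

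(iii) *The search.* We claim that on $\mathcal E_K$, for $n\geqslant1/\eta$,

$$|t_k-\theta_0|\leqslant r_k,\qquad k=0,\ldots,K.\tag{2.9}$$

By (2.7) and Lemma 2.3(c), $Q_n(\theta_0+r_0u)>Q_n(\theta_0)$ for $|u|=1$. So $Q_n$ has minimisers, and by convexity all of them lie within $r_0$ of $\theta_0$. This is the case $k=0$.

Suppose that (2.9) holds for some $k<K$. Then $\theta_0$ is a candidate in (2.2), and $t_{k+1}=\theta_0+r_kh$ with $|h|\leqslant2$. By (2.7) and the invariance of $D$,

$$D(\phi_k;h,1)=D(Q_n;t_{k+1},r_k)\leqslant D(Q_n;\theta_0,r_k)+1/n\leqslant D(\phi_k;0,1)+\eta.$$

Lemma 2.3(a) forces $|h|<1/2$, which proves the claim.

Whatever happens at the later steps, $|\tilde\theta_n-t_K|\leqslant\sum_{k\geqslant K}r_k=2r_K$. Thus $|\tilde\theta_n-\theta_0|\leqslant3r_K$ on $\mathcal E_K$. □

**Proof of Theorem 2.1.** By Lemma 2.1, (2.3) holds for large $n$ with $\psi_k=\psi(r_k)$. Since $n(r_0)$ is bounded by a power of $\log n$, we have $n\psi_0^2\to\infty$ and $\psi_0/\tau_n\to\infty$.

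(a) Fix $t>0$, and let $K$ be the last index with $r_K\geqslant1/a_{tN}$. Then $3r_K\leqslant6/a_{tN}$ and $\psi_K\geqslant\lceil tN\rceil^{-1/2}$. Since $N^{p'/2}=n$, (2.4) gives

$$\limsup_{n\to\infty}P(|\tilde\theta_n-\theta_0|>6/a_{tN})\leqslant Ct^{p'/2}.\tag{2.10}$$

As $a_{tN}/a_N\to t^{1/(2\alpha)}$, the first assertion follows on taking $t$ small.

Now let $p=2$. The variable $Y=R(v)/|v|$ satisfies $0\leqslant Y\leqslant2L$, and $EY\to0$ as $v\to0$. For every $M$ we have $EY^2\leqslant MEY+4E[L^2I(2L>M)]$. Hence

$$\omega(r)^2:=\sup_{0<|v|\leqslant r}ER(v)^2/|v|^2\to0\quad\text{as }r\downarrow0.\tag{2.11}$$

If we use (2.11) instead of (2.8), the last term in the brackets in (2.4) becomes $\omega(8r_0)^2/\psi_K^2$. The left side of (2.10) is then zero for every $t$. The last assertion follows on taking $t$ large.

(b) Let $K$ be the first index with $\psi_K\leqslant\eta\tau_n$. By (2.6), $\psi_K\geqslant2^{-2\alpha}\eta\tau_n$ for large $n$, so $P(\mathcal E_K)\to1$. On $\mathcal E_K$, (2.7), (2.9) and Lemma 2.3(b) give

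$$\eta\psi_k\leqslant\|Q_n[t_k,3r_k]\|/r_k\leqslant\psi_k/\eta,\qquad k\leqslant K.$$

The upper bound shows that $\hat k\leqslant K$, so the ball contains $\theta_0$ by (2.9). The lower bound shows that $\psi(r_{\hat k})\leqslant\tau_n/\eta$, that is, $n(r_{\hat k})\geqslant\eta^2\tau_n^{-2}$. The bound on $r_{\hat k}$ follows by regular variation. □

**Proof of Theorem 2.3.** If $8^{1+\alpha}\varepsilon\leqslant\varepsilon_\Psi$, then for large $n$ condition (2.3) holds throughout $\mathcal P$ with $\psi_k=r_k^\alpha$. The upper bound follows from (2.4).

For the lower bound, put $\Gamma=\Psi^{1/(1+\alpha)}$. This function is homogeneous of degree one and has convex level sets. So it is convex, and Lipschitz with some constant $\ell$. Let $\nu$ be the probability distribution with density $\alpha(1+\alpha)s^{\alpha-1}$ on $(0,s_0]$, where $s_0=(1+\alpha)^{-1/\alpha}$. Then

$$\int(\Gamma(v)-s)_+\,\nu(\mathrm ds)=\Psi(v)\quad\text{if }\Gamma(v)\leqslant s_0.$$

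An observation will be $x=(y,s,z)$, with $y\in\mathbb R^d$, $s>0$ and $z\geqslant0$. The loss is

$$f(\theta,x)=z\,(\Gamma(\theta-y)-s)_+.$$

Fix $M\geqslant2\ell$. Define $r$ by requiring that $\pi=\nu(0,Mr]$ satisfy $\pi^{p'}=1/(2n)$. Thus $r$ is a constant multiple of $n^{-(1-1/p)/\alpha}$. Put $Z=\pi^{1-p'}\geqslant1$.

For $|h|\leqslant r$, define $F_h$ as follows. Draw $s$ from $\nu$. If $s>Mr$, put $(y,z)=(0,1)$. If $s\leqslant Mr$, put $(y,z)=(h,Z)$ with probability $1/Z$, and $(y,z)=(0,0)$ otherwise. Then $\|z\|_p\leqslant2$, so $\|L\|_p\leqslant2\ell$. The criterion $Q_h$ of $F_h$ satisfies, for $\Gamma(v)\leqslant s_0$,

$$Q_h(h+v)-\Psi(v)=\int_{s>Mr}\big[(\Gamma(h+v)-s)_+-(\Gamma(v)-s)_+\big]\,\nu(\mathrm ds).$$

This vanishes if $\Gamma(v)\leqslant(M-\ell)r$. Otherwise the integrand is bounded by $\ell r$ and vanishes for $s>2\Gamma(v)$. The integral is then at most

$$\ell r(1+\alpha)(2\Gamma(v))^\alpha\leqslant\frac{2^\alpha(1+\alpha)\ell}{M-\ell}\,\Psi(v)$$

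in absolute value.

Take $M$ large, $\delta\leqslant s_0/\ell$ and $\Lambda\geqslant2\ell$. Then $(f,F_h)$ lies in $\mathcal P$, has minimiser $h$, and satisfies Assumption A.

Now let $|h|=r$. Samples of size $n$ from $F_0$ and $F_h$ can be coupled so that they differ with probability at most $n\pi/Z=1/2$. When they agree, $T_n$ cannot be at distance less than $r/2$ from both $0$ and $h$. So one of the two error probabilities is at least $1/4$. □

**Proof of Theorem 2.4.** Take $r_0=M/a_n$ and $\psi_k=\psi(r_k)$. Step (i) of the proof of Theorem 2.2 and (2.11) remain valid, since they use only $q(v)=o(|v|)$ and Assumption L. By Lemma 2.1, $n\psi_0^2\to M^{2\alpha}$. So (2.11) shows that $\phi_0(u)\to\Psi(u)$ in probability for each $u$. For convex functions, such convergence is uniform on compact sets (Hjort and Pollard, 1993).

Put $c=\frac12\min_{|u|=1}\Psi(u)$. By (2.7),

$$P(|\theta_n-\theta_0|>r_0)\leqslant P(|g_n|\geqslant c\psi_0)+o(1)\leqslant CM^{-2\alpha}+o(1).$$

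This proves the first assertion.

Put $h_k=(t_k-\theta_0)/r_0$, and work on the event $|h_0|\leqslant1$. We show by induction that $\operatorname{dist}(h_k,V)=o_P(1)$ for each $k\geqslant1$. With probability tending to one, the ball of radius $2^{-k}$ about $h_k$ contains a point $v\in V$. For $k=0$ this point is the origin, and for $k\geqslant1$ it is supplied by the induction hypothesis. We have $|v|\leqslant4$, and every point of the ball has the form $v+2^{-k}h$ with $|h|\leqslant2$.

Since $\Psi(v+\cdot)-\Psi$ is affine, homogeneity and Lemma 2.2(b) give

$$D(\phi_0;v+2^{-k}h,2^{-k})=D(\Psi;h,1)+o_P(1),$$

uniformly in such $v$ and $h$. Write $h_{k+1}=v+2^{-k}h$. Comparison with the candidate $v$ shows that $D(\Psi;h,1)=o_P(1)$. By Lemma 2.2(b) and compactness, $\operatorname{dist}(h,V)=o_P(1)$. This completes the induction.

Finally, $a_n|\tilde\theta_n^M-t_k|\leqslant2^{1-k}M$, and $k$ is arbitrary. □

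**Remark 3.** The estimate $\tilde\theta_n$ and the confidence ball are not meant for regular problems, but smooth regular problems can be recognised. With $r_0=1/\log n$, let $S_n$ be the distance of $Q_n[\theta_n,r_0]/\|Q_n[\theta_n,r_0]\|$ from the polynomials of degree at most two. Under Assumptions A and L, we have $|\phi_0-\Psi|_8=o_P(1)$ and $\theta_n-\theta_0=o_P(r_0)$. So $S_n$ has a positive limit in probability when $\Psi$ is not quadratic.

If instead $q(v)=v^{\mathrm T}Hv+O(|v|^{2+\gamma})$, with $H$ positive definite and $\gamma>0$, the variance bound gives $S_n=O_P(r_0^\gamma)$. Using $\theta_n$ when $S_n\leqslant1/\log\log n$, and $\tilde\theta_n$ otherwise, thus preserves Theorem 2.1(a) and loses nothing asymptotically in these regular problems.

## 3. Bootstrap accuracy for $M_1$ estimates

In this section $d=m=1$, and $g(\theta,x)$ is the right derivative of $f$. We assume that $|g|\leqslant\Lambda$ everywhere and that $\Sigma=Eg(\theta_0,X)^2>0$. Put

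$$\mu(\theta)=Eg(\theta,X),\qquad\bar g(\theta)=n^{-1}\sum_{i=1}^ng(\theta,X_i).$$

By the minimiser of a convex function we now mean the infimum, possibly infinite, of the set where its right derivative is nonnegative. Thus $\theta_n\leqslant\theta$ if and only if $\bar g(\theta)\geqslant0$. Probabilities conditional on the data are denoted by $P_{\mathrm B}$, and the resample size by $b$.

Let $(w_{n1},\ldots,w_{nn})$ be Multinomial$(b;1/n,\ldots,1/n)$. The *recentred bootstrap* estimate $\tilde\theta_{n\mathrm B}$ is the minimiser of

$$\sum_{i=1}^nw_{ni}\big[f(\theta,X_i)-\theta\bar g(\tilde\theta_n)\big].\tag{3.1}$$

The linear term makes $\tilde\theta_n$ a minimiser of the expected criterion under $P_{\mathrm B}$. Recentring an estimating equation is a standard device (Hall and Horowitz, 1996), and so is resampling at a superefficient estimate (Beran, 1997). What is new here is the centre $\tilde\theta_n$.

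**Theorem 3.1.** *In the setting of this section, suppose that Assumption A holds and that $\Psi$ is not quadratic. Then, for any sequence $b=b_n\leqslant n$,*

$$\sup_\theta\big|P_{\mathrm B}(\tilde\theta_{n\mathrm B}\leqslant\theta)-P(\theta_b\leqslant\theta)\big|=O_P(b^{1/4}n^{-1/2}+b^{-1/2}).$$

For Efron's weights $b=n$, and the error is $O_P(n^{-1/4})$. This is the order familiar from the bootstrap of a *regular* quantile (Singh, 1981). Together with Theorem 2.1, it shows that the conditional law of $a_n(\tilde\theta_{n\mathrm B}-\tilde\theta_n)$ is within Lévy distance $O_P(n^{-1/4}+a_n/a_{n^2})$ of the law of $a_n(\theta_n-\theta_0)$. No speed of convergence in (1.2) is needed.

We next compare this with the generalised bootstrap, for the median at a jump of the density. Here $f(\theta,x)=|x-\theta|-|x|$. Fix a sufficiently small absolute constant $\varepsilon\in(0,1/8]$. For $0\leqslant\rho\leqslant1$, let $\mathcal F_\rho$ consist of the distributions with a density $F'$ and a median $\theta_0$ such that

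$$|F'(\theta_0+x)-\lambda^\pm|\leqslant\varepsilon|x|^\rho\quad\text{for }0<\pm x\leqslant1/4,$$

for some $\lambda^+,\lambda^-\in[1/4,2]$ with $\lambda^+\geqslant\frac32\lambda^-$. The object to be estimated is

$$J_n(x)=P(n^{1/2}(\theta_n-\theta_0)\leqslant x).$$

For nonnegative exchangeable weights, independent of the data and not all zero, let $\theta_{n\mathrm B}$ minimise $\sum_iw_{ni}f(\theta,X_i)$. The generalised bootstrap estimate of $J_n$ is

$$G_{n\mathrm B}(x)=P_{\mathrm B}(\beta_n(\theta_{n\mathrm B}-\theta_n)\leqslant x).$$

We allow the norming $\beta_n>0$ to depend on the data and even on $F$.

**Theorem 3.2.** *Let $0\leqslant\rho\leqslant1$ and $e_n=n^{-\max\{1/4,\,\rho/(1+2\rho)\}}$. There is a constant $c>0$ such that the following hold.*

(a) *For all large $n$, all exchangeable weights and all normings,*

$$\sup_{F\in\mathcal F_\rho}P\big(\|G_{n\mathrm B}-J_n\|_\infty\geqslant cn^{-\rho/(2+2\rho)}\big)\geqslant0.04.$$

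*The $b$ out of $n$ bootstrap with $b=\lceil n^{1/(1+\rho)}\rceil$ and $\beta_n=b^{1/2}$ has error $O_P(n^{-\rho/(2+2\rho)})$, uniformly over $\mathcal F_\rho$.*

(b) *Let $b=\min\{n,\lceil n^{2/(1+2\rho)}\rceil\}$ and $\tilde J_n(x)=P_{\mathrm B}(b^{1/2}(\tilde\theta_{n\mathrm B}-\tilde\theta_n)\leqslant x)$. Then $\|\tilde J_n-J_n\|_\infty=O_P(e_n)$, uniformly over $\mathcal F_\rho$.*

(c) *For all large $n$ and every estimate $\hat J_n$,*

$$\sup_{F\in\mathcal F_\rho}P(\|\hat J_n-J_n\|_\infty\geqslant ce_n)\geqslant1/4.$$

Part (a) answers the questions of Bose and Chatterjee (2001) on accuracy and on the choice of weights for this problem. For $\rho>0$, multinomial weights with $\sigma_n^2\asymp n/b\asymp n^{\rho/(1+\rho)}$ are rate optimal among exchangeable weights. Gamma weights, or any others, cannot improve the order. Parts (b) and (c) show that the whole family is nevertheless suboptimal; see Table 1.

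Table 1. Worst case order of the error over $\mathcal F_\rho$

| | $\rho=0$ | $\rho=1/2$ | $\rho=1$ |
|---|---|---|---|
| Best exchangeable weights | $1$ | $n^{-1/6}$ | $n^{-1/4}$ |
| Recentred bootstrap (minimax) | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/3}$ |

Both proofs use the following form of the Berry–Esseen theorem.

**Lemma 3.1.** *Let $\xi(\theta)$ be a random nondecreasing function, bounded by $\Lambda$, with mean $\mu(\theta)$. Suppose that $\mu(\theta_*)=0$ and $\operatorname{Var}\xi(\theta_*)=v^2>0$. Then, for independent copies $\xi_i$,*

$$\sup_\theta\Big|P\Big(\sum_{i=1}^b\xi_i(\theta)\geqslant0\Big)-\Phi(b^{1/2}\mu(\theta)/v)\Big|\leqslant Cb^{-1/2},$$

*where $C$ depends only on an upper bound for $\Lambda/v$.*

**Proof.** We may take $v=1$. By monotonicity, $E|\xi(\theta)-\xi(\theta_*)|=|\mu(\theta)|$. Hence $|\operatorname{Var}\xi(\theta)-1|\leqslant3\Lambda|\mu(\theta)|$.

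If $|\mu(\theta)|\leqslant1/(6\Lambda)$, apply the Berry–Esseen theorem. Replacing the variance by $1$ changes the normal probability by at most $Cb^{1/2}\mu(\theta)^2\exp(-b\mu(\theta)^2/3)\leqslant Cb^{-1/2}$. For all other $\theta$, use Chebyshev's inequality. □

**Proof of Theorem 3.1.** Since $d=1$, Lemma 2.2(a) gives $V=\{0\}$. So Theorem 2.2 applies, with $p=\infty$.

(i) Fix $M>0$, and let $K$ be the last index with $\psi_K\geqslant M/n$. By (2.4), $|\tilde\theta_n-\theta_0|\leqslant3r_K$ with probability at least $1-C/M-o(1)$. By convexity, (2.3) and (2.6),

$$E[\bar g(\theta_0+3r_K)-\bar g(\theta_0-3r_K)]\leqslant\frac{q(4r_K)+q(-4r_K)}{r_K}\leqslant C\psi_K\leqslant\frac{CM}{n}.$$

Since $g$ is monotone in $\theta$, it follows that

$$n^{-1}\sum_{i=1}^n|g(\tilde\theta_n,X_i)-g(\theta_0,X_i)|=O_P(1/n).\tag{3.2}$$

In particular, the sample variance $\hat\Sigma$ of the $g(\tilde\theta_n,X_i)$ equals $\Sigma+O_P(n^{-1/2})$.

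(ii) Put $Z_n(\theta)=\bar g(\theta)-\bar g(\theta_0)-\mu(\theta)$. The functions $g(\theta,\cdot)-g(\theta_0,\cdot)$ with $|\mu(\theta)|\leqslant x$ are linearly ordered, so they form a VC subgraph class of index at most two. By monotonicity, their envelope is bounded by $2\Lambda$ and has mean at most $2x$.

For such a class, the expected supremum of the empirical process is at most an absolute constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus

$$E\sup_{|\mu(\theta)|\leqslant x}|Z_n(\theta)|\leqslant C(x/n)^{1/2}.$$

Using this with $x=2^jb^{-1/2}$, $j\geqslant0$, we get

$$E\sup_\theta\frac{b^{1/2}|Z_n(\theta)|}{1+b^{1/2}|\mu(\theta)|}\leqslant Cb^{1/4}n^{-1/2}\sum_{j\geqslant0}2^{-j/2}.\tag{3.3}$$

(iii) Apply Lemma 3.1 to $g(\cdot,X)$ with $\theta_*=\theta_0$. Apply it also to $g(\cdot,X^*)-\bar g(\tilde\theta_n)$ with $\theta_*=\tilde\theta_n$, where $X^*$ has the empirical distribution. Up to $O_P(b^{-1/2})$, the two probabilities in the theorem are $\Phi(\hat y)$ and $\Phi(y)$, where

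$$\hat y=(b/\hat\Sigma)^{1/2}[\bar g(\theta)-\bar g(\tilde\theta_n)],\qquad y=(b/\Sigma)^{1/2}\mu(\theta).$$

By (3.2) and (3.3), $|\hat y-y|\leqslant(1+|y|)\,O_P(b^{1/4}n^{-1/2})$ uniformly in $\theta$. Hence $\sup_\theta|\Phi(\hat y)-\Phi(y)|=O_P(b^{1/4}n^{-1/2})$. □

**Remark 4.** This proof uses Assumption A only through (2.3) and $n\psi_0^2\to\infty$. For given $\Psi$, $\Lambda$ and $\Sigma$, the conclusion is uniform over any family of problems in which these two conditions hold uniformly.

**Proof of Theorem 3.2.** For the median, $\mu=2F-1$ and $\Sigma=1$. We begin with the upper bounds. All of them are uniform over $\mathcal F_\rho$.

(i) *Preliminaries.* By Lemma 3.1, $J_b=H_b+O(b^{-1/2})$, where $H_b(x)=\Phi(b^{1/2}\mu(\theta_0+b^{-1/2}x))$. The condition on the density gives

$$|H_b(x+y)-H_b(x)|\leqslant C(|y|+b^{-1/2}),\qquad|H_b(x)-\Phi(2\lambda^\pm x)|\leqslant Cb^{-\rho/2},\tag{3.4}$$

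where the sign is that of $x$. In particular, $\|J_b-J_n\|_\infty\leqslant Cb^{-\rho/2}$ for $b\leqslant n$.

(ii) *The upper bound in* (a). This is a standard calculation; compare Huang et al. (1996). Let $F_n$ be the empirical distribution function. By Lemma 3.1 for uniform observations, a Binomial$(b,u)$ variable is at least $b/2$ with probability $\Phi(b^{1/2}(2u-1))+O(b^{-1/2})$, uniformly in $u$. With $u=F_n(\theta)$, this probability is $P_{\mathrm B}(\theta_{n\mathrm B}\leqslant\theta)$.

Both $\|F_n-F\|_\infty$ and $\theta_n-\theta_0$ are $O_P(n^{-1/2})$. So (3.4) bounds the error by $O_P((b/n)^{1/2}+b^{-\rho/2})$, which has the stated order.

(iii) *Proof of* (b). We have $|q(v)-\lambda^\pm v^2|\leqslant\varepsilon v^2$ for $|v|\leqslant1/4$. The permitted pairs $(\lambda^+,\lambda^-)$ form a compact set, and each gives a shape $\lambda^\pm u^2$ with $V=\{0\}$. Hence, for $\varepsilon$ small and $n$ large, every $F\in\mathcal F_\rho$ satisfies (2.3) with $\psi_k=r_k$ and with one of finitely many shapes.

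Theorem 2.2 gives $b^{1/2}(\tilde\theta_n-\theta_0)=O_P(n^{-1/2})$. By Remark 4 and (3.4),

$$\|\tilde J_n-J_n\|_\infty\leqslant O_P(b^{1/4}n^{-1/2}+b^{-1/2})+\|J_b-J_n\|_\infty.$$

If $\rho\leqslant1/2$, then $b=n$ and the last term vanishes. Otherwise the last term is $O(b^{-\rho/2})$. In both cases the right side is $O_P(e_n)$.

(iv) *The lower bound in* (a). We have $\theta_n=X_{(k_0)}$ with $k_0=\lceil n/2\rceil$. Also $\theta_{n\mathrm B}=X_{(\kappa)}$, where $\kappa$ is the least $k$ such that the $k$ smallest observations carry at least half of the total weight. By exchangeability, the conditional law of $\kappa$ depends neither on the data nor on $F$. Let $k_-$ and $k_+$ be its lower and upper quartiles. The quartiles of $G_{n\mathrm B}$ are then $\beta_n(X_{(k_\pm)}-X_{(k_0)})$.

Let $Y_i$ be i.i.d. uniform on $(-1/2,1/2)$, and let $s=8n^{-1/(2+2\rho)}$. Write $y_-=\max(-y,0)$. Form three coupled samples $X_i=T_j(Y_i)$, where

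$$T_1(y)=y-y_-,\qquad T_2(y)=y-2y_-,\qquad T_3(y)=T_1(y)+\tfrac{\varepsilon}{2}s^\rho(y-s/2)_+.$$

All three laws lie in $\mathcal F_\rho$. They have $\lambda^+=1$, and $\lambda^-=1/2,\,1/3,\,1/2$ respectively. Since $s\geqslant8n^{-1/2}$, each has $J_n(x)=\Phi(2\lambda^\pm x)+O(n^{-1/2})$ for $|x|\leqslant4$.

Put $e=cn^{-\rho/(2+2\rho)}$ with $c$ small. If $\|G_{n\mathrm B}-J_n\|_\infty<e$ for one of these samples, comparison of quartiles shows that $k_-<k_0<k_+$ and that

$$\frac{X_{(k_+)}-X_{(k_0)}}{\lambda^-(X_{(k_0)}-X_{(k_-)})}=1+O(e),\tag{3.5}$$

with an absolute implied constant. The norming has cancelled.

Consider the event on which $\Delta=-Y_{(k_0)}$ lies between $n^{-1/2}/2$ and $n^{-1/2}$. Its probability tends to $\Phi(2)-\Phi(1)>0.13$. On it, the denominator in (3.5) equals $Y_{(k_0)}-Y_{(k_-)}$ for all three samples. With $A=Y_{(k_+)}-Y_{(k_0)}$, the three numerators are

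$$A_1=A+\min(A,\Delta),\qquad A_2=A+2\min(A,\Delta),\qquad A_3=A_1+\tfrac{\varepsilon}{2}s^\rho(A-\Delta-s/2)_+.$$

Note that $A_1\leqslant2A$ and $\Delta\leqslant s/8$. If $A\leqslant s$, then $A_2/A_1-1\geqslant n^{-1/2}/(4s)$. If $A>s$, then $A_3/A_1-1\geqslant3\varepsilon s^\rho/32$.

Both bounds are constant multiples of $n^{-\rho/(2+2\rho)}$. So for $c$ small, (3.5) cannot hold for all three samples at any point of this event. For large $n$, one of the three laws therefore has error at least $e$ with probability at least $0.13/3>0.04$.

(v) *Proof of* (c). Now put $s=\max\{n^{-1/2},n^{-1/(1+2\rho)}\}$, so that $e_n=(ns)^{-1/2}\leqslant s^\rho$. Let $F_0$ be the law of $T_1(Y_1)$. Obtain $F_1$ by raising its density by $\varepsilon e_n/2$ on $(0,s]$ and lowering it by the same amount on $(s,2s]$. Then $F_1\in\mathcal F_\rho$, with $\lambda^+=1+\varepsilon e_n/2$.

The $\chi^2$ divergence of $F_1$ from $F_0$ is $\varepsilon^2/(2n)$. So the laws of the two samples are within $1/2$ in total variation. By Lemma 3.1, the two values of $J_n(1)$ differ by

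$$\Phi(2+\varepsilon e_n)-\Phi(2)+O(n^{-1/2})\geqslant2ce_n$$

for small $c$ and large $n$. The two point argument at the end of the proof of Theorem 2.3 finishes the proof. □

## 4. Examples

The first two examples are versions of those in Bose and Chatterjee (2001). The same construction (2.2) applies to all three.

**Example 1.** Let $\theta_0$ be the median of $F$. Suppose that, as $\pm x\downarrow0$,

$$F(\theta_0+x)-1/2\sim\pm\lambda^\pm|x|^\alpha l(|x|),$$

where $\alpha>0$, $\lambda^\pm>0$ and $l$ is slowly varying. Assumption A holds with $a_n=n^{1/(2\alpha)}l_1(n)$ for a slowly varying $l_1$, and $\Psi(u)$ is proportional to $\lambda^\pm|u|^{1+\alpha}$. Unless $\alpha=1$ and $\lambda^+=\lambda^-$, we have $V=\{0\}$. Then $\tilde\theta_n$ has the rate $n^{1/\alpha}l_1(n^2)$, and Theorem 3.1 applies.

At a jump of the density, the rate rises from $n^{1/2}$ to $n$. If the density vanishes like $|x-\theta_0|$, it rises from $n^{1/4}$ to $n^{1/2}$. For a pure power singularity with $\alpha<2$, the rate $n^{1/\alpha}$ is the one found by Ibragimov and Has'minskii (1981) when the density is known up to a shift.

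**Example 2.** Consider least absolute deviation regression, $y=\mathbf x^{\mathrm T}\theta_0+e$. Assume that $\mathbf x$ is bounded, that its first coordinate is $1$, and that $E\mathbf x\mathbf x^{\mathrm T}$ is nonsingular. The error may depend on $\mathbf x$. Suppose that, uniformly in $\mathbf x$ as $\pm t\downarrow0$,

$$P(e\leqslant t\mid\mathbf x)-1/2\sim\pm\lambda^\pm(\mathbf x)|t|^\alpha,$$

with $\lambda^\pm(\mathbf x)$ positive and bounded. Since $q(v)=E\int_0^{\mathbf x^{\mathrm T}v}[2P(e\leqslant t\mid\mathbf x)-1]\,\mathrm dt$, Assumption A holds with $a_n=n^{1/(2\alpha)}$ and

$$\Psi(u)=\frac{2}{1+\alpha}E\big[\lambda^+(\mathbf x)(\mathbf x^{\mathrm T}u)_+^{1+\alpha}+\lambda^-(\mathbf x)(\mathbf x^{\mathrm T}u)_-^{1+\alpha}\big].$$

If $\alpha\neq1$, then $V=\{0\}$. The same is true if $\alpha=1$ and $\lambda^+(\mathbf x)>\lambda^-(\mathbf x)$ for all $\mathbf x$. Indeed, $h\in V$ implies

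$$0=\nabla\Psi(h)+\nabla\Psi(-h)=2E\big[(\lambda^+(\mathbf x)-\lambda^-(\mathbf x))\,|\mathbf x^{\mathrm T}h|\,\mathbf x\big],$$

and the first coordinate of this equation forces $h=0$. In both cases, all the coefficients, including the intercept, are estimated at the rate $n^{1/\alpha}$. The errors need not be symmetric, homoscedastic or absolutely continuous.

**Example 3.** Consider the spatial median in $\mathbb R^d$, $d\geqslant2$, with $f(\theta,x)=|x-\theta|-|x|$. Suppose that the density of $X-\theta_0$ is asymptotic to $|x|^{\alpha-d}\lambda(x/|x|)$ as $x\to0$, where $0<\alpha<1$ and $\lambda$ is positive and continuous. Assumption A holds with $a_n=n^{1/(2\alpha)}$ and

$$\Psi(u)=\int\left(|x-u|-|x|+\frac{u^{\mathrm T}x}{|x|}\right)|x|^{\alpha-d}\lambda(x/|x|)\,\mathrm dx.$$

To see this, note that the bracket lies between $0$ and $\min\{2|u|,\,|u|^2/(2|x|)\}$. Observations outside a fixed neighbourhood of $\theta_0$ therefore contribute $O(|v|^2)$ to $q(v)$, and dominated convergence applies to the rest after rescaling. Since $\alpha\neq1$, the rate improves from $n^{1/(2\alpha)}$ to $n^{1/\alpha}$.

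These results concern orders of magnitude. The constants in Theorem 2.2 grow as $\Psi$ approaches a quadratic form, and we have not studied the finite sample performance of $\tilde\theta_n$.
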